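# Tilted Lower Bounds for Succinct Stochastic Bandits and the Data-Poor Minimax Regret under Group Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional linear bandits are usually studied under a succinct structure on the unknown parameter. For action sets with exploration constant $C$, the general lower bound of Zeng and Honorio [22] never exceeds the order $C^{-1/3}s^{2/3}n^{2/3}$. We prove a general theorem that contains theirs and can exceed this order by a polynomial factor in the dimension. For $d_1\times d_2$ matrices with $s$ non-zero rows, the gain is $d_2^{1/6}$ up to a logarithm. A matching algorithm shows that the data-poor minimax regret is
$$\tilde\Theta\Big(\min\big\{n,\ sd_2\sqrt n+C^{-1/3}d_2^{1/6}s^{2/3}n^{2/3}\big\}\Big).$$
For tensors of side $d$ and order at least four, the gain is $d^{1/3}$ up to a logarithm, which is optimal for fixed rank and order.

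## 1 Introduction

In a stochastic linear bandit, an agent plays actions $A_1,\dots,A_n$ and observes noisy values of $\langle A_t,\theta\rangle$. When the horizon $n$ is below the dimension, the problem is called data-poor, and two assumptions are commonly made. The parameter $\theta$ combines only $s$ simple pieces, such as entries, rows or rank-one tensors. The action set carries a distribution whose second-moment matrix has all eigenvalues at least $C$.

The actions that explore well may have poor rewards, and this trade-off leads to regret of order $n^{2/3}$. Its coefficient depends on what the agent must learn from those actions. Suppose that $\theta$ has one unknown non-zero row, with length $\varepsilon$ and $d_2$ entries. Existing lower bounds charge $1/(C\varepsilon^2)$ exploratory rounds, the price of a test between two parameters. Estimating the row takes $d_2/(C\varepsilon^2)$ rounds. We show that the correct price is $\sqrt{d_2}/(C\varepsilon^2)$, up to logarithms. The agent must pay to locate the row, but can learn its direction from cheaper actions.

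**Table 1:** Bounds for action sets with $C_{\min}\ge C$, where $\mathsf B:=C^{-1/3}s^{2/3}n^{2/3}$. Constants, logarithms and the cap at $n$ are omitted. Section 4 gives the ranges of $C$.

| | Upper bound from algorithms | Prior lower bound | Our lower bound |
|---|---|---|---|
| General model | | at most $\mathsf B$ from [22] | $\min(\lambda^{1/3}\mathsf B,\ s\sqrt{pn})$, Theorem 3.4 |
| Group-sparse matrix | $d_2\sqrt{sd_1n}$ for convex action sets [11]; $sd_2\sqrt n+d_2^{1/6}\mathsf B$, Theorem 4.2 | $\min(\mathsf B,\sqrt{sd_1d_2n})$ [22]; $sd_2\sqrt n$ [12] | $sd_2\sqrt n+\min(d_2^{1/6}\mathsf B,\sqrt{sd_1d_2n})$, Corollary 4.1 |
| Tensor of order $m\ge4$ | $d^{1/3}\mathsf B$ for fixed $s,m$, Corollary 4.3 | at most $\mathsf B$ from [22] | $\min(d^{1/3}\mathsf B,\sqrt{d^{m-1}n})$, Corollary 4.3 |

**Related Work.** Hao, Lattimore and Wang [6] introduced the information-regret construction for entry-sparse vectors. Jang, Zhang and Jun [9] showed that $\mathsf B$ is the right data-poor rate there, up to logarithms, and later studied low-rank matrices [10]. The closest work is [22], whose succinctness model and use of parallel groups we adopt. Algorithms for group-sparse parameters appear in [11] and, with stochastic contexts, in [15]. Lower bounds of order $\sqrt n$ for tensor rewards appear in [7, 20], without a requirement on $C$.

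Our tilt is modeled on the second-moment method of signal detection, where square-root dependence on the dimension is classical [1, 8]. That method assumes a fixed design. Adaptive sampling gains little for some measurement ensembles [3], but gains polynomial factors on some action sets [17]. To control it, we borrow Tal's idea [21] of pairing small moments of an input distribution with small Fourier sums of decision trees [19, 21]. Our martingale induction follows Girish, Tal and Wu [5], who treat noisy Boolean trees. We need a Gaussian version with factorial decay in the degree.

**Contributions.** First, in Section 3.1, we introduce a tilted form of the information measure of [22], and show that it remains valid after adaptive queries to a random Gaussian action set. Second, in Section 3.2, we prove the general lower bound. Third, in Section 4, we determine data-poor minimax rates for group-sparse matrices and for fixed-rank tensors, up to logarithms. We claim no new rate for entry-sparse vectors or low-rank matrices.

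## 2 Preliminaries

This section fixes the model and records the standard facts used later.

### 2.1 Problem setting

**Succinctness.** We follow [22]. Let $\mathbb V$ be a real inner product space of dimension $2\le D<\infty$, and let $\mathcal U=-\mathcal U$ be a non-empty set of unit vectors, called units. An indexed family $\{E_i\}\subseteq\mathcal U$ is a *support* if $\sup_{E\in\mathcal U}\sum_i|\langle E,E_i\rangle|=1$. Supports are orthonormal. Put
$$Q(X):=\sup_{E\in\mathcal U}\langle X,E\rangle,\qquad R(X):=\sup_{Q(Y)\le1}\langle X,Y\rangle.$$
If $X=\sum_ia_iE_i$ over a support, then $Q(X)=\max_i|a_i|$, $R(X)=\sum_i|a_i|$, and $|\langle X,Y\rangle|\le R(X)Q(Y)$ [22, Lemmas 3.1, 3.2, 3.5]. Let $\Theta_s$ consist of such sums with at most $s$ terms and $R\le1$.

**Stochastic Linear Bandit.** A policy $\pi$ knows a fixed set $\mathcal A\subseteq\{Q\le1\}$. It plays $A_t\in\mathcal A$ and observes $y_t=\langle A_t,\theta\rangle+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. Define
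$$R_n^\pi(\mathcal A,\theta):=\mathbb E\sum_{t=1}^n\Big(\sup_{X\in\mathcal A}\langle X,\theta\rangle-\langle A_t,\theta\rangle\Big),\qquad C_{\min}(\mathcal A):=\sup_\mu\min_{\|Y\|=1}\mathbb E_{X\sim\mu}\langle X,Y\rangle^2,$$
where $\mu$ ranges over distributions on $\mathcal A$. The minimax regret is
$$\mathfrak R_n(s,C):=\sup_{\mathcal A\text{ finite},\ C_{\min}(\mathcal A)\ge C}\ \inf_\pi\ \sup_{\theta\in\Theta_s}R_n^\pi(\mathcal A,\theta).$$

**Notation.** Throughout, $K:=100D^2$, $L:=\log K$, and $w:=\mathbb E\,Q(G)$ for a standard Gaussian $G\in\mathbb V$. The letters $c,c_0,c_1,c_2$ denote positive absolute constants, and $c$ may change between statements. A tilde hides powers of $\log(nD)$. For a multi-index $\alpha\in\mathbb N^K$, write $|\alpha|=\sum_x\alpha_x$ and $\alpha!=\prod_x\alpha_x!$, and let $|\alpha|_0$ count its non-zero entries.

### 2.2 Techniques for lower bound construction

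**Change of Measure.** Run one policy in two environments with unit Gaussian noise. The divergence $\mathrm{KL}(\mathbb P;\mathbb P')$ between the trajectory laws is half the $\mathbb P$-expected sum of squared differences between the reward means [12]. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Gaussian Concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The least singular value of a $K\times D$ standard Gaussian matrix falls below $\sqrt K-\sqrt D-t$ with at most the same probability [4].

**Hermite Expansion.** Let $H_\alpha$ be the orthonormal Hermite polynomials for the standard Gaussian law $\gamma$ on $\mathbb R^K$, and let $\hat\psi_\alpha:=\mathbb E_\gamma[\psi H_\alpha]$. If $f,f'\sim\gamma$ are jointly Gaussian with cross-covariance $\rho I$, then $\mathbb E[H_\alpha(f)\mid f']=\rho^{|\alpha|}H_\alpha(f')$. A degree-$j$ polynomial $F$ of Gaussian variables satisfies the hypercontractive inequality $\|F\|_{L^r}\le r^{j/2}\|F\|_{L^2}$ for $r\ge2$ [18, Chapter 11]. Cramér's inequality gives $|H_\alpha(f)|\le2^Ke^{\|f\|^2/4}$.

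## 3 Main results

We first define the tilted information measure and state its key property. We then derive the general lower bound.

### 3.1 Tilted information model

A *group* is a finite non-empty set $\mathcal G=-\mathcal G\subseteq\mathcal U$, together with an orthonormal basis of $\mathbb V$. Write $X[a]$ for coordinates in this basis. Let $E,E'$ be independent and uniform on $\mathcal G$. In [22], the information in an action is measured by $\Phi_{\mathcal G}(X):=\mathbb E\langle X,E\rangle^2$.

**Definition 3.1 (tilted information).** For $\lambda\ge0$, put
$$M_{aa'}:=\Big(\mathbb E\big[E[a]E[a']E'[a]E'[a']\,e^{\lambda\langle E,E'\rangle}\big]\Big)^{1/2},\qquad \Phi^\lambda_{\mathcal G}(X):=\sum_{a,a'}\big|X[a]X[a']\big|\,M_{aa'}.$$

*Remark.* Expanding the exponential gives
$$M_{aa'}^2=\sum_{j\ge0}\frac{\lambda^j}{j!}\mu_{aa',j}^2,\qquad \mu_{aa',j}:=\big\|\mathbb E\big[E[a]E[a']E^{\otimes j}\big]\big\|.\tag{1}$$
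Hence $M_{aa'}$ is well defined and $\Phi^\lambda_{\mathcal G}\ge\Phi_{\mathcal G}$. In an eigenbasis of $\mathbb E[EE^T]$, we have $\Phi^0_{\mathcal G}=\Phi_{\mathcal G}$.

**Definition 3.2 (experiment).** An *experiment with budget $\Lambda$* is a randomized procedure that makes at most $h$ adaptive queries to an unknown $f\in\mathbb R^K$. A query $x\in[K]$ returns $\sigma f_x$ plus fresh standard Gaussian noise, where $h\sigma^2\le\Lambda$. The procedure outputs a vector or matrix $V$. Its *response* is $\psi(f):=\mathbb E_fV$.

The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *Let an experiment have budget $\Lambda\ge1$, and let its output have at most $K$ coordinates and satisfy $\|V\|_1\le1$.*

*(a) If $J\ge L^2\Lambda$ and $0\le j\le J$, then $\sum_{|\alpha|=j}\|\hat\psi_\alpha\|_1\le\sqrt{e(8e^3J)^j/j!}$.*

*(b) For every $\alpha$, $\|\hat\psi_\alpha\|_\infty\le(\Lambda/(1+\Lambda))^{|\alpha|/2}$.*

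*(c) Put $J_0:=\lceil1000L\Lambda\rceil$. There is a function $W$, depending only on $K$, with $\mathbb E_\gamma W\le e^8$ and*
$$\Big\|\sum_{|\alpha|_0>J_0}\hat\psi_\alpha H_\alpha(g)\Big\|_\infty\le K^{-17}W(g)\quad\text{for all }g\in\mathbb R^K.$$

**Lemma 3.2.** *There is an absolute constant $c_1\ge64$ with the following property. Let $c_1L^3\le\lambda\le D$, and let $G_1,\dots,G_K$ be independent standard Gaussian vectors in $\mathbb V$. With probability at least $1-1/K$, the following holds simultaneously for all experiments with budget $\lambda/(c_1L^3)$ whose output is a matrix $V\succeq0$ with $\sum_{a,a'}|V_{aa'}|M_{aa'}\le1$. If $E$ is uniform on $\mathcal G$ and the experiment runs on $g(E):=(\langle G_x,E\rangle)_{x\in[K]}$, then*
$$\mathbb E\langle E,VE\rangle\le4.$$

*Remark.* The experiment may depend on $G_1,\dots,G_K$, and it may learn many bits about $E$. Even so, if it selects an action with $\Phi^\lambda_{\mathcal G}(X)\le1/p$, that action has $\mathbb E\langle X,E\rangle^2\le4/p$.

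### 3.2 General minimax lower bound

Our assumption is that of [22], with the tilted measure in its last part.

**Assumption 3.3.** The following are given.

1. A parameter $\theta_0=\sum_{l=1}^ka_lE'_l$ over a support, with $R(\theta_0)=1$, and a possibly empty set $\mathcal H\subseteq\{Q\le1\}$ on which $\langle X,\theta_0\rangle\le-C_0$. Here $0<C_0\le1/2$.
2. Groups $\mathcal G_1,\dots,\mathcal G_b$, where $b=s-k\ge s/2$. For every choice of $E_i\in\mathcal G_i$, the family $\{E_1,\dots,E_b,E'_1,\dots,E'_k\}$ is a support.
3. Numbers $p,q>0$ and $0\le\lambda\le p$ such that, for each $i$, $\Phi^\lambda_{\mathcal G_i}\le1/p$ on $\mathcal G_i$ and $\Phi^\lambda_{\mathcal G_i}\le1/q$ on $\mathcal H$.

**Theorem 3.4.** *Let Assumption 3.3 hold, and let $0\le C\le(8w+24\sqrt L)^{-2}$. Put*
$$q_*:=\min\Big\{q,\ \frac{\lambda}{CL^3}\Big\},$$
*with $q_*:=q$ when $C=0$. There is an action set $\mathcal A\subseteq\{Q\le1\}$, consisting of $\mathcal H$ and finitely many other actions, such that $C_{\min}(\mathcal A)\ge C$ and every policy satisfies*
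$$\sup_{\theta\in\Theta_s}R_n^\pi(\mathcal A,\theta)\ge c\,C_0\min\big\{n,\ s^{2/3}n^{2/3}q_*^{1/3},\ s\sqrt{pn}\big\}.\tag{2}$$
*In particular, taking $\mathcal H=\emptyset$, $C_0=1/2$ and $q$ large gives, for $C>0$,*
$$\mathfrak R_n(s,C)\ge c\min\big\{n,\ L^{-1}\lambda^{1/3}C^{-1/3}s^{2/3}n^{2/3},\ s\sqrt{pn}\big\}.\tag{3}$$

*Remark.* The case $\lambda=C=0$ recovers Theorem 3.8 of [22] up to constants, after symmetrizing the groups and rescaling $\theta_0$. The term $n$ replaces the conditions on the horizon used in that proof.

Every action in the construction of [22] has $\Phi_{\mathcal G_1}\le1/\min(p,q)$, so its action set has $C_{\min}\le1/\min(p,q)$. Since $\min(n,s\sqrt{pn})\le(s^2n^2p)^{1/3}$, no choice of groups there yields more than $C_{\min}^{-1/3}s^{2/3}n^{2/3}$. Bound (3) removes this restriction.

*Proof.* **Step 1: Construction of the action set.** Let $\Sigma_i:=\mathbb E[EE^T]$ for $E$ uniform on $\mathcal G_i$. Then $\operatorname{tr}\Sigma_i=1$ and
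$$1/D\le\operatorname{tr}\Sigma_i^2=\mathbb E\,\Phi_{\mathcal G_i}(E)\le1/p.$$
Thus $\lambda\le p\le D$ and $\|\Sigma_i\|_{\rm op}\le p^{-1/2}$.

By Section 2.2, Lemma 3.2 and a union bound, we can fix $G_1,\dots,G_K$ such that, for all $x$ and $i$,
$$Q(G_x)\le w+3\sqrt L,\qquad \|\Sigma_i^{1/2}G_x\|\le1+3\sqrt L\,p^{-1/4},\qquad \frac1K\sum_xG_xG_x^T\succeq\frac14I,\tag{4}$$
and such that, if $\lambda\ge c_1L^3$, the conclusion of Lemma 3.2 holds for every group. Indeed, the total failure probability is at most $(b+1)K^{-7/2}+e^{-8}+b/K<1$.

Put $U:=\sum_l\operatorname{sign}(a_l)E'_l$ and
$$\mathcal B:=\Big\{-\tfrac34U\pm2\sqrt C\,G_x:x\in[K]\Big\},\qquad \mathcal S:=\Big\{\sum_{i=1}^bX_i:X_i\in\mathcal G_i\Big\},\qquad \mathcal A:=\mathcal S\cup\mathcal B\cup\mathcal H.$$
Since $2\sqrt C\,Q(G_x)\le1/4$, each $X\in\mathcal B$ has $Q(X)\le1$ and $\langle X,\theta_0\rangle\le-1/2$. Each $X\in\mathcal S$ has $Q(X)=1$ and $\langle X,\theta_0\rangle=0$. The uniform choice of $x$ and of the sign in $\mathcal B$ shows that $C_{\min}(\mathcal A)\ge C$. For the rest of the proof we may assume $q_*>0$.

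**Step 2: Parameters in consideration.** Fix $\varepsilon>0$ with $b\varepsilon\le C_0/2$. Draw $E_i\in\mathcal G_i$ independently and uniformly, and put
$$\theta:=\tfrac12\theta_0+\varepsilon\sum_iE_i\in\Theta_s.$$
The action $\sum_iE_i$ has mean $b\varepsilon$. Call an action outside $\mathcal S$ *costly*. Its mean is at most $b\varepsilon-C_0/2$, so its gap is at least $C_0/2\ge b\varepsilon$. The sum of the gaps of the played actions is therefore at least
$$n\varepsilon\sum_{i=1}^b(1-Y_i),\qquad Y_i:=\frac1n\sum_{t:A_t\in\mathcal S}\langle A_t,E_i\rangle\in[-1,1].\tag{5}$$

**Step 3: Limiting the costly rounds.** Fix an integer $h\ge0$. Let $\pi'$ follow $\pi$ until $\pi$ asks for its $(h+1)$-st costly action, and play a fixed member of $\mathcal S$ from then on. Let $\mathcal E$ be the event that this switch occurs. Let $\mathbb P$ be the joint law of $(E_1,\dots,E_b)$ and the trajectory of $\pi'$.

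**Step 4: Bound through KL-divergence.** If $C>0$ and $\lambda\ge c_1L^3$, call round $t$ *muted* when $A_t\notin\mathcal B$. Otherwise call every round muted. Define $\mathbb P_i$ like $\mathbb P$, but delete the term $\varepsilon\langle A_t,E_i\rangle$ from the reward in muted rounds.

In the first case, the actions in $\mathcal B$ keep their true rewards under $\mathbb P_i$ and add nothing to the divergence. Lemma 3.2 controls their effect on the other rounds. Appendix B uses this to prove the following.

**Claim 3.5.** *If $h\varepsilon^2\le q_*/(4c_1)$, then $\mathbb E_iY_i\le1/4$ and $\mathrm{KL}(\mathbb P_i;\mathbb P)\le c_2\varepsilon^2(n/p+h/q_*)$ for every $i$.*

**Step 5: Information-regret trade-off.** Put $\delta:=\min\{1/(4c_1),1/(64c_2)\}$ and
$$\varepsilon:=\delta\min\Big\{\frac{C_0}b,\ \sqrt{\frac pn},\ \Big(\frac{C_0q_*}{nb}\Big)^{1/3}\Big\},\qquad h:=\Big\lfloor\frac{\delta q_*}{\varepsilon^2}\Big\rfloor.$$
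The claim gives $\mathrm{KL}(\mathbb P_i;\mathbb P)\le1/32$. Hence the total variation distance is at most $1/8$, and $\mathbb EY_i\le1/2$ under $\pi'$.

If $\mathbb P(\mathcal E)\le1/8$, then $\mathbb EY_i\le3/4$ under $\pi$. By (5), the average regret of $\pi$ is at least $nb\varepsilon/4$.

If $\mathbb P(\mathcal E)>1/8$, the costly rounds alone give average regret at least
$$\frac{C_0(h+1)}{16}\ge\frac{C_0\delta q_*}{16\varepsilon^2}\ge\frac{nb\varepsilon}{16}.$$
Since $b\ge s/2$, both cases imply (2). $\square$

## 4 Applications

To apply (3), it suffices to exhibit groups and compute their tilted information. We do so for two models and give matching upper bounds.

Both algorithms use the one-sample estimator of [9]. Choose a distribution $\mu$ on $\mathcal A$ with second-moment matrix $\Sigma\succeq CI$. An *exploratory pull* draws $A\sim\mu$, observes $y$, and forms $Z:=y\Sigma^{-1}A$. Since $\mathbb E[y^2\mid A]\le2$,
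$$\mathbb EZ=\theta,\qquad\operatorname{Cov}(Z)\preceq(2/C)I.\tag{6}$$

### 4.1 Group-sparse matrix bandits

Let $\mathcal U$ consist of the unit matrices in $\mathbb R^{d_1\times d_2}$ with one non-zero row. Then $Q$ is the largest row length, $R$ is the sum of the row lengths, and $\Theta_s$ consists of the matrices with $R\le1$ and at most $s$ non-zero rows.

**Corollary 4.1.** *For $2\le s\le d_1$, $0<C\le c_0/(d_2+L)$ and every $n$,*
$$\mathfrak R_n(s,C)\ge c\min\Big\{n,\ sd_2\sqrt n+\min\big\{L^{-1}C^{-1/3}d_2^{1/6}s^{2/3}n^{2/3},\ \sqrt{sd_1d_2n}\big\}\Big\}.$$

*Proof.* We have $w\le\sqrt{d_2}+\sqrt{2\log d_1}$, so $C$ is admissible in Theorem 3.4 for a small $c_0\le1$. Let $\theta_0$ be a unit in the first row. Among the other rows, choose $s-1$ disjoint sets of size $N:=\lfloor(d_1-1)/(s-1)\rfloor\ge d_1/(2s)$. Put $r:=\lfloor\sqrt{d_2}\rfloor$, and divide $r^2$ of the columns into $r$ blocks of size $r$.

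A member of $\mathcal G_i$ selects one row from the $i$-th set. In that row it places exactly one entry $\pm r^{-1/2}$ in each block. Units in distinct rows form a support.

Use the standard basis and $\lambda:=r/2$. Condition on $E$ and $E'$ using a given row. Then the blocks are independent, and each unconstrained block contributes the factor $1+(\cosh\frac12-1)/r$ to $\mathbb Ee^{\lambda\langle E,E'\rangle}$. Any product of these factors is at most $1.14$. For coordinates $a,a'$ in the same row and in different blocks, we obtain
$$M_{aa}^2\le\frac{1.14\cosh\frac12}{(Nr)^2r^2},\qquad M_{aa'}^2\le\frac{1.14\sinh^2\frac12}{(Nr^2)^2r^2}.$$
Thus every $X\in\mathcal G_i$ satisfies
$$\Phi^\lambda_{\mathcal G_i}(X)\le\frac{1.2}{Nr^2}+r\cdot\frac{0.6}{Nr^3}\le\frac2{Nr^2}.$$
Bound (3) with $p:=Nr^2/2\ge\lambda$ gives the inner minimum, capped at $n$.

The term $sd_2\sqrt n$ is the usual hypercube bound [12, Theorem 24.1]. The action set $\{\pm d_2^{-1/2}\}^{d_1\times d_2}$ has $C_{\min}=1/d_2\ge C$. Fill $s$ rows of $\theta$ with independent uniform entries $\pm\Delta\sqrt{d_2}$, where $\Delta:=\min\{1/(sd_2),1/(2\sqrt n)\}$. Flipping one sign gives divergence at most $1/2$. So each of the $sd_2$ signs is played wrongly with probability at least $1/4$ in each round, at a cost of $2\Delta$. The regret is at least $nsd_2\Delta/2$. Taking the larger of the two bounds finishes the proof. $\square$

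**Theorem 4.2.** *For $1\le s\le d_1$, $0<C\le1/d_2$ and every $n$,*
$$\mathfrak R_n(s,C)=\tilde O\big(sd_2\sqrt n+C^{-1/3}d_2^{1/6}s^{2/3}n^{2/3}\big).$$
*Consequently, under the conditions of Corollary 4.1 and for $n\le\max\{sd_1d_2,\ C^2d_1^3d_2^2/s\}$,*
$$\mathfrak R_n(s,C)=\tilde\Theta\Big(\min\big\{n,\ sd_2\sqrt n+C^{-1/3}d_2^{1/6}s^{2/3}n^{2/3}\big\}\Big).$$

The upper bound is proved in Appendix C. The consequence holds because, in the stated range, $\sqrt{sd_1d_2n}$ is at least $n$ or at least the $n^{2/3}$ term. This range includes the whole data-poor regime $n\le d_1d_2$.

*Remark.* Let $d_2\ge L$, $C\asymp1/d_2$ and $d_1\gg sd_2$. Up to logarithms, the regret is linear until $n=s^2d_2^2$. It then grows as $sd_2\sqrt n$ until $n=s^2d_2^3$, and as $\sqrt{d_2}(sn)^{2/3}$ until $n=d_1^3/s$.

### 4.2 Low-rank tensor bandits

Let $\mathcal U$ consist of the unit rank-one tensors in $(\mathbb R^d)^{\otimes m}$. Then $Q$ and $R$ are the spectral and nuclear norms, and members of $\Theta_s$ have rank at most $s$. This setting is proposed as future work in [22].

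**Corollary 4.3.** *For each $m\ge4$ there is $\kappa_m>0$ such that, for $2\le s\le d$ and $0<C\le\kappa_m/d$,*
$$\mathfrak R_n(s,C)\ge c\min\big\{n,\ L^{-1}C^{-1/3}d^{1/3}s^{2/3}n^{2/3},\ \sqrt{d^{m-1}n}\big\}.$$
*For fixed $s$ and $m$, and $n\le\max\{d^{m-1},C^2d^{3m-5}\}$,*
$$\mathfrak R_n(s,C)=\tilde\Theta\big(\min\{n,\ (d/C)^{1/3}n^{2/3}\}\big).$$

*Proof.* Tensor products of $1/(2m)$-nets of the sphere form a set $\mathcal T\subseteq\mathcal U$ with $|\mathcal T|\le(5m)^{md}$ and $Q(X)\le2\max_{E\in\mathcal T}|\langle X,E\rangle|$. Hence $w^2+L=O_m(d)$, and $C$ is admissible.

Put $\theta_0:=e_1^{\otimes m}$. Choose disjoint sets $I_1,\dots,I_{s-1}\subseteq\{2,\dots,d\}$ of a common size $N_0\ge d/(2s)$, and let
$$\mathcal G_i:=\big\{e_{j_1}\otimes\dots\otimes e_{j_{m-2}}\otimes u\otimes v:\ j_1,j_2\in I_i,\ \ u,v\in\{\pm d^{-1/2}\}^d\big\},$$
where any further indices range over $[d]$. Cauchy–Schwarz in the first two modes verifies the support condition.

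Each group occupies $N:=N_0^2d^{m-4}$ slices of size $d\times d$, and each of its members lies in one slice. In the standard basis, Cauchy–Schwarz over that slice gives, for $X\in\mathcal G_i$,
$$\Phi^\lambda_{\mathcal G_i}(X)^2\le\sum_{a,a'\text{ in the slice}}M_{aa'}^2=N^{-2}\,\mathbb E[\rho^2e^{\lambda\rho}],\qquad\rho:=\langle u,u'\rangle\langle v,v'\rangle.$$
The odd moments of $\rho$ vanish, and $\mathbb E\rho^{2j}\le((2j-1)!!)^2d^{-2j}\le(2j)!\,d^{-2j}$. For $\lambda:=d/4$,
$$\mathbb E[\rho^2e^{\lambda\rho}]\le d^{-2}\sum_{j\ge0}(2j+2)(2j+1)16^{-j}\le3d^{-2}.$$
Now apply (3) with $p:=Nd/2\ge\lambda$.

For the upper bound, make $h$ exploratory pulls. By (6), medians of means estimate $\langle E,\theta\rangle$ for all $E\in\mathcal T$ within $\delta=O_m\big(\sqrt{(d+\log n)/(Ch)}\big)$, with probability $1-1/n$. Choose $\hat\theta\in\Theta_s$ that fits all estimates within $\delta$, and commit to its best action. Then $Q(\hat\theta-\theta)\le4\delta$.

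The difference $\hat\theta-\theta$ has rank at most $2s$. Expand its first $m-1$ modes in orthonormal bases of the spans of its factors. This writes it as a sum of at most $(2s)^{m-1}$ rank-one tensors, each of length at most $4\delta$. The regret is therefore at most $2h+8n(2s)^{m-1}\delta+2$. Optimizing $h$ gives $\tilde O((d/C)^{1/3}n^{2/3})$. In the stated range of $n$, this matches the lower bound. $\square$

## 5 Future Work

For group-sparse matrices, the rate beyond the horizon range of Theorem 4.2 remains open. Our algorithm also enumerates sets of rows, so an efficient version would be of interest. For tensors, we have not determined the dependence on $s$ or settled order three. The tilt also lowers the $\sqrt n$ term for tensors by a factor $\sqrt d$ compared with $\lambda=0$. A basis-free form of Definition 3.1 might avoid that loss.

# Supplementary Material

## A Proofs of tilting-related lemmas

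### A.1 Proof of Lemma 3.1

By adding unused queries, assume that exactly $h$ queries are made.

**Part (a).** We first show that, at every $f$ and for every $j\ge0$,
$$\sum_{|\alpha|=j}\frac{\|\partial^\alpha\psi(f)\|_1}{\alpha!}\le\sqrt{\frac{e(2eL\Lambda)^j}{j!}}.\tag{7}$$
A translate of $\psi$ is the response of an experiment that shifts each answer by a known amount. So it suffices to treat $f=0$.

At $f=0$, realize $\sigma$ times the $t$-th answer as the increment of a Brownian motion $B$ over $((t-1)\sigma^2,t\sigma^2]$. Let $x(u)$ be the index queried at time $u$. Put
$$Z_x(u):=\int_0^u\mathbf 1\{x(v)=x\}\,dB(v),\qquad\tau_x(u):=\int_0^u\mathbf 1\{x(v)=x\}\,dv.$$
Define processes $I_\alpha$ by
$$\exp\Big(\sum_x\big(f_xZ_x(u)-\tfrac12f_x^2\tau_x(u)\big)\Big)=\sum_\alpha I_\alpha(u)f^\alpha.$$
At $u=h\sigma^2$, the left side is the likelihood ratio of $f$ against $0$. The $Z_x$ have all exponential moments, so we may differentiate under the expectation:
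$$\partial^\alpha\psi(0)/\alpha!=\mathbb E_0[VI_\alpha(h\sigma^2)].$$
Itô's formula gives $dI_\alpha=I_{\alpha-e_{x(u)}}\,dB$, where a term with a negative index is zero.

Put $r:=2L$. Let $N_j(u)$ be the supremum of $\|\sum_{|\alpha|=j}a_\alpha I_\alpha(u)\|_{L^r}^2$ over deterministic $a_\alpha\in[-1,1]$. The largest absolute value among $K$ such sums has squared $L^r$ norm at most $K^{2/r}N_j(u)=eN_j(u)$.

For a stochastic integral $F=\int\xi\,dB$, Itô's formula and Hölder's inequality give the standard estimate
$$\|F(u)\|_{L^r}^2\le(r-1)\int_0^u\|\xi(v)\|_{L^r}^2\,dv.$$
The integrand of a sum at level $j\ge1$ is always one of $K$ fixed sums at level $j-1$. Hence $N_j(u)\le2eL\int_0^uN_{j-1}(v)\,dv$. Since $N_0=1$, we get $N_j(u)\le(2eLu)^j/j!$.

Choose signs separately for each coordinate $o$ of $V$. The left side of (7) then becomes $\mathbb E_0\sum_oV_oF_o$, where each $F_o$ is a sum at level $j$. This is at most $\mathbb E_0\max_o|F_o|\le\sqrt{eN_j(h\sigma^2)}$, which proves (7).

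Now let $|\alpha|=j$, and split $\alpha=\beta+\alpha'$, where $\beta$ retains the entries larger than $L$. The number of possible $\beta$ is at most
$$\sum_{a\le j/L}\binom Ka\binom ja\le K^{j/L}2^j=(2e)^j.$$
The supports of $\beta$ and $\alpha'$ are disjoint, so Gaussian integration by parts gives $\hat\psi_\alpha=\mathbb E_\gamma[H_\beta\,\partial^{\alpha'}\psi]/\sqrt{\alpha'!}$.

Fix $\beta$ and put $i:=j-|\beta|$. We have $\alpha'!\le L^i$ and $\mathbb E_\gamma|H_\beta|\le1$. By (7), the indices $\alpha$ with this $\beta$ contribute at most
$$\sqrt{e(2eL^2\Lambda)^i/i!}\le\sqrt{e(2eJ)^j/j!},$$
because $L^2\Lambda\le J$ and $i\le j\le J$. Multiplying by $(2e)^j$ proves (a).

**Part (b).** Here and in (c), take $V$ scalar with $|V|\le1$. Draw $f\sim\gamma$, and draw in advance a table of $h$ answers for every index. Put $\tau:=h\sigma^2/(1+h\sigma^2)$. The posterior of $f$ given the table is $\mathcal N(\sqrt\tau f',(1-\tau)I)$, where $f'\sim\gamma$ is a function of the table. Hence $\hat\psi_\alpha=\tau^{|\alpha|/2}\mathbb E[VH_\alpha(f')]$, and (b) follows. If $h\sigma^2=0$, then $\psi$ is constant and there is nothing to prove.

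Together with Cramér's inequality, (b) shows that the Hermite series converges absolutely to the continuous function $\psi$ at every point. It also shows that the series can be integrated termwise against $\gamma$ in any set of coordinates.

**Part (c).** Put $\psi_a:=\sum_{|\alpha|_0=a}\hat\psi_\alpha H_\alpha$. For complex $z$,
$$\sum_az^a\psi_a(g)=\mathbb E_{f\sim\gamma}\int\psi\ d\bigotimes_x\big(z\delta_{g_x}+(1-z)\delta_{f_x}\big),\tag{8}$$
as one checks on each $H_\alpha$.

Fix $f$, $g$ and $|z|=2$. Call $x$ *large* if $|g_x-f_x|>2\sqrt L$, and let $\ell(f,g)$ count the large indices. Expand the product over the large indices. The absolute values of the resulting weights sum to at most $5^{\ell(f,g)}$. We bound each remaining integral, in which the large coordinates are fixed.

Attach independent uniform signs $\omega_x$ to the other indices. Let the unknown coordinate be $g_x$ if $\omega_x=1$ and $f_x$ otherwise. Put $\zeta:=2z-1$, so that $|\zeta|\le5$. The posterior of the signs is always a product measure. If $m_x$ denotes the final posterior mean of $\omega_x$, the integral equals
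$$\mathbb E\Big[V\prod_x(1+\zeta\omega_x)\Big]=\mathbb E\Big[V\prod_x(1+\zeta m_x)\Big].$$

Each posterior mean is a martingale, and a query changes at most one of them. After centering, the answer is $y=a\omega_x+\eta$ with $a^2\le\sigma^2L$. The update is $m\mapsto\tanh(\operatorname{artanh}m+ay)$. Its conditional variance is at most $\min\{1,a^2(1+a^2)\}\le2\sigma^2L$.

The quadratic $\Gamma(m):=|1+\zeta m|^2+m^2$ has leading coefficient at most $26$. By Cauchy–Schwarz, $1\le(1+|\zeta|^2)\Gamma(m)\le26\,\Gamma(m)$. One query therefore multiplies the conditional expectation of $\prod_x\Gamma(m_x)$ by at most $1+1352\sigma^2L$. This product starts at $1$, so
$$\mathbb E\prod_x|1+\zeta m_x|\le\Big(\mathbb E\prod_x\Gamma(m_x)\Big)^{1/2}\le K^{676\Lambda}.$$

Define $W(g):=\mathbb E_f5^{\ell(f,g)}$. For independent $f,g\sim\gamma$, each index is large with probability at most $2/K$. Thus $\mathbb E_\gamma W\le(1+8/K)^K\le e^8$. Cauchy's coefficient estimate in (8) gives $|\psi_a(g)|\le2^{-a}K^{676\Lambda}W(g)$. Sum over $a>J_0$, and use $2^{-J_0}\le K^{-693\Lambda}$ and $\Lambda\ge1$. $\square$

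### A.2 Proof of Lemma 3.2

Put $\Lambda:=\lambda/(c_1L^3)\ge1$, and take $J_0$ from Lemma 3.1. Let $J$ be the least even integer with $J\ge(2J_0+4)L$. Then $L^2\Lambda\le J\le2002L^2\Lambda$. Choose $c_1$ large enough that $\lambda\ge128e^5LJ$.

Discard the coordinates with $M_{aa}=0$, since they vanish on $\mathcal G$. For each of the at most $K$ pairs $o=(a,a')$, put
$$\phi_o(E):=E[a]E[a'],\qquad N_o:=\sqrt{M_{aa}M_{a'a'}},\qquad \psi_o(f):=\mathbb E_fV_o.$$
Since $V\succeq0$, we have $N_o|V_o|\le1$. Also $\mathbb E|\phi_o|\le N_o$ by (1) and Cauchy–Schwarz. The quantity to bound is
$$\mathbb E\langle E,VE\rangle=\sum_o\sum_\alpha\hat\psi_{o,\alpha}\,\chi_{o,\alpha},\qquad \chi_{o,\alpha}:=\mathbb E_E\big[\phi_o(E)H_\alpha(g(E))\big].$$
Each $\chi_{o,\alpha}$ is a polynomial of degree at most $|\alpha|$ in the Gaussian vectors, and
$$\mathbb E_G\chi_{o,\alpha}^2=\mathbb E\big[\phi_o(E)\phi_o(E')\langle E,E'\rangle^{|\alpha|}\big]=\mu_{o,|\alpha|}^2.$$
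We split the sum into three parts. None of the exceptional events below depends on the experiment.

**Terms with $|\alpha|_0\le J_0$ and $|\alpha|\le J$.** For $|\alpha|=j\ge1$, hypercontractivity with exponent $4L$ and Markov's inequality give
$$|\chi_{o,\alpha}|\le(4e^2L)^{j/2}\mu_{o,j},$$
except with probability $K^{-4j}$. For $j=0$ this bound is deterministic. It therefore holds for all $o$ and $\alpha$, except with probability $\sum_{j\ge1}K^{1-3j}\le2K^{-2}$.

By (1), $\mu_{o,j}\le M_o\sqrt{j!/\lambda^j}$. Apply Lemma 3.1(a) to the output $(M_oV_o)_o$. The absolute values of all terms with $|\alpha|\le J$ sum to at most
$$\sqrt e\sum_{j\le J}(32e^5LJ/\lambda)^{j/2}\le2\sqrt e.$$

**Terms with $|\alpha|_0\le J_0$ and $|\alpha|>J$.** Let $j\ge J$. Since $J$ is even and $|\langle E,E'\rangle|\le1$, Cauchy–Schwarz and (1) give
$$\mu_{o,j}^2\le\mu_{aa,J}\,\mu_{a'a',J}\le N_o^2J!/\lambda^J\le N_o^2e^{-2J}.$$
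Put $\tau:=\Lambda/(1+\Lambda)$. Lemma 3.1(b), applied to $N_oV_o$, bounds this part by
$$\sum_o\ \sum_{|\alpha|_0\le J_0,\ |\alpha|>J}\tau^{|\alpha|/2}|\chi_{o,\alpha}|/N_o.$$
We have $\sum_{j\ge1}\tau^{j/2}\le2(1+\Lambda)\le K$, so $\sum_{|\alpha|_0\le J_0}\tau^{|\alpha|/2}\le2K^{2J_0}$. The bound thus has expectation at most $2K^{2J_0+1}e^{-J}\le2K^{-3}$. It exceeds $1/4$ with probability at most $8K^{-3}$.

**Terms with $|\alpha|_0>J_0$.** Lemma 3.1(c) bounds this part by $K^{-17}\sum_o\mathbb E_E[|\phi_o(E)|W(g(E))]/N_o$. For each fixed $E$ we have $g(E)\sim\gamma$, so this has expectation at most $e^8K^{-16}$. It exceeds $1/4$ with probability at most $4e^8K^{-16}$.

The three exceptional probabilities sum to less than $1/K$, and $2\sqrt e+1/2<4$. $\square$

## B Proof details for Theorem 3.4

### B.1 Proof of Claim 3.5

By the chain rule,
$$\mathrm{KL}(\mathbb P_i;\mathbb P)=\frac{\varepsilon^2}2\,\mathbb E_i\sum_{t\text{ muted}}\langle A_t,E_i\rangle^2.\tag{9}$$
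If $A_t\in\mathcal S$, let $X_t$ be its summand in $\mathcal G_i$. Otherwise put $X_t:=A_t$. Different groups are orthogonal, so $\langle A_t,E_i\rangle=\langle X_t,E_i\rangle$. Also $\langle U,E_i\rangle=0$.

**Case $C>0$ and $\lambda\ge c_1L^3$.** An experiment on $f=g(E_i)$ with $\sigma:=2\sqrt C\varepsilon$ simulates $\mathbb P_i$ as follows. It draws the other $E_l$ itself, so it knows $\theta-\varepsilon E_i$ and can generate all muted rewards. For an action $A_t=-\frac34U\pm2\sqrt CG_x$, it queries $x$ and returns $\langle A_t,\theta-\varepsilon E_i\rangle$ plus or minus the answer. Its budget is
$$h\sigma^2\le Cq_*/c_1\le\lambda/(c_1L^3).$$

By Assumption 3.3, both
$$\Big(\frac np+\frac h{q_*}\Big)^{-1}\sum_{t\text{ muted}}X_tX_t^T\qquad\text{and}\qquad\frac pn\sum_{t:A_t\in\mathcal S}X_tX_t^T$$
are admissible outputs in Lemma 3.2. The first bounds (9) by $2\varepsilon^2(n/p+h/q_*)$. The second, with Cauchy–Schwarz, gives $\mathbb E_iY_i\le2/\sqrt p\le1/4$, because $p\ge\lambda\ge64$.

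**Remaining case.** Every round is muted, so under $\mathbb P_i$ the trajectory is independent of $E_i$. Symmetry of $\mathcal G_i$ gives $\mathbb E_iY_i=0$. In (9) we may replace $\langle A_t,E_i\rangle^2$ by $\Phi_{\mathcal G_i}(X_t)$. This is at most $1/p$ for $A_t\in\mathcal S$, and at most $1/q$ for $A_t\in\mathcal H$.

For $A_t\in\mathcal B$, it vanishes if $C=0$. Otherwise $0<\lambda<c_1L^3$, and (4) with $p\ge\lambda$ bounds it by
$$4C\Big(2+\frac{18L}{\sqrt\lambda}\Big)\le(8c_1+72\sqrt{c_1})\frac{CL^3}\lambda\le\frac{8c_1+72\sqrt{c_1}}{q_*}.$$
There are at most $h$ costly rounds, so the claim follows. $\square$

## C Proof of Theorem 4.2

The algorithm first detects the large rows. Ignoring the other rows creates a misspecification, which a standard linear bandit algorithm can amplify by $\sqrt{sd_2}$ [13]. We avoid this by alternating regularized optimal designs, in the spirit of Kiefer–Wolfowitz and [2], with norm estimates from exploratory pulls. Auxiliary notation in this appendix is local.

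### C.1 Estimating many norms

The first lemma adapts standard median-of-means arguments (compare [16]).

**Lemma C.1.** *Let $Z\in\mathbb R^d$ have mean $\vartheta$ and covariance at most $(2/C)I$. Let $\mathcal F$ be a finite family of affine maps into Euclidean spaces, each $(1/\rho)$-Lipschitz, where $C,\rho\le1$. Put $B_0:=\log(2|\mathcal F|)$. From*
$$O\Big(\frac{\sqrt{dB_0}+B_0}{C\rho^2}\log\frac2\delta\Big)$$
*independent copies of $Z$, one can estimate all $\|F(\vartheta)\|$, $F\in\mathcal F$, within $1$, with probability at least $1-\delta$.*

*Proof.* It suffices to succeed with probability $3/4$, and then take medians over $O(\log(2/\delta))$ repetitions.

Let $B$ be a multiple of $4$ of order $B_0$, with a sufficiently large constant. Form independent block means $U_1,\dots,U_B$ and $U'_1,\dots,U'_{16B}$. Each uses $\lceil2/(C\rho^2v)\rceil$ samples, where $v\le1$ is chosen below. Every block mean $U$ satisfies $\operatorname{Var}\langle u,F(U)\rangle\le v\|u\|^2$.

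For $I\subseteq[B]$ of size $B/2$, let $U_I$ be the average of the $U_i$ with $i\in I$. Put $z_F:=F(\vartheta)$ and
$$T_{F,I}:=\operatorname{median}_l\,\langle F(U_I),F(U'_l)\rangle.$$
Each of the following holds with probability at least $11/12$.

1. For all $I$, $\|U_I-\vartheta\|=O(\rho\sqrt{v(1+d/B)})$. Indeed, the left side is at most $\frac2B\sup_{\|u\|\le1}\sum_i|\langle u,U_i-\vartheta\rangle|$. By symmetrization and contraction [14], this has expectation at most $2\rho\sqrt v+4\rho\sqrt{dv/B}$. Apply Markov's inequality.
2. For every $F$, at least $3B/4$ indices $i$ satisfy $|\langle z_F,F(U_i)-z_F\rangle|\le4\sqrt v\|z_F\|$. Call them good. Each index fails with probability at most $1/16$, so Hoeffding's inequality and a union bound apply.
3. For all $F$ and $I$, $|T_{F,I}-\langle F(U_I),z_F\rangle|\le2\sqrt v\|F(U_I)\|$. Given the $U_i$, each median fails with probability at most $e^{-2B}$, and there are at most $|\mathcal F|2^B$ medians.

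Define
$$T_F:=\min_{|I'|=3B/4}\ \max_{I\subseteq I',\ |I|=B/2}T_{F,I}.$$
Some $I'$ contains only good indices, and every $I'$ contains $B/2$ good indices. Therefore
$$\big|T_F-\|z_F\|^2\big|\le6\sqrt v\|z_F\|+O\big(v\sqrt{1+d/B}\big).$$
Take $v$ to be a small constant times $(1+d/B)^{-1/2}$. The right side is then at most $\|z_F\|/2+1/4$, so $\sqrt{\max(T_F,0)}$ is within $1$ of $\|z_F\|$. The number of samples is $O(B/(C\rho^2v))$, as claimed. $\square$

### C.2 Estimating all rewards on a subset

**Lemma C.2.** *In the group-sparse model, let $\mathcal X\subseteq\mathcal A$ be non-empty and let $0<\varepsilon\le1$. Using $\tilde O(s^2\sqrt{d_2}/(C\varepsilon^2))$ exploratory pulls and $\tilde O(s^2d_2^2/\varepsilon^2)$ pulls from $\mathcal X$, one can estimate $\langle X,\theta\rangle$ within $\varepsilon$ for all $X\in\mathcal X$, with probability at least $1-n^{-2}$.*

*Proof.* Again success probability $3/4$ suffices, by taking the median of $O(\log(2n))$ runs for each action. Put
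$$T:=\lceil\log_2(2sd_2)\rceil,\qquad\beta:=\frac\varepsilon{46T^2},\qquad\rho:=\frac\beta{\sqrt s},\qquad\delta:=\frac1{16(T+1)}.$$

**Screening.** For each row $j$, apply Lemma C.1 to the $j$-th row of the estimator in (6). Estimate $2\sqrt s\|\theta_j\|/\rho$ within $1$, with failure probability $1/(8d_1)$. The same $\tilde O(s\sqrt{d_2}/(C\rho^2))$ samples serve all rows. Keep the rows whose estimate exceeds $1$, and abort if more than $s$ are kept.

With probability at least $7/8$, no zero row is kept and every discarded row has length at most $\rho/\sqrt s$. Assume this from now on.

Let $\vartheta\in\mathbb R^d$, with $d\le sd_2$, list the entries of $\theta$ in the kept rows. Let $S^*$ be the set of its other non-zero rows, with entries $\theta'$. Then $\|\theta'\|\le\rho$. For an action $X$, let $x$ list its entries in the kept rows, and $X_S$ its entries in a set $S$ of rows. For $|S|\le s$,
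$$\|x\|^2\le s,\qquad\|X_S\|^2\le s,\qquad|\langle X,\theta\rangle-\langle x,\vartheta\rangle|\le\beta.$$
If $d=0$, output zero for every action.

**Iteration.** Start from $z_0:=0$ and $\Gamma_0:=I$. For $t=0,\dots,T$, put $\xi_t:=2^{T-t}/\beta^2$ and proceed as follows.

1. Choose a distribution $\nu_t$ on $\mathcal X$ that maximizes $\log\det(\Gamma_t^{-1}+\xi_t\mathbb E_\nu xx^T)$. Put $\Sigma_t:=\mathbb E_{\nu_t}xx^T$ and $P_t:=(\Gamma_t^{-1}+\xi_t\Sigma_t)^{-1}$.
2. Make $m_t:=\lceil2\xi_td/\delta\rceil$ independent pulls from $\nu_t$, and let $\hat b_t$ be the average of $yx$. Put $z_{t+1}:=z_t+\xi_tP_t(\hat b_t-\Sigma_tz_t)$.
3. For every set $S$ of at most $s$ discarded rows, put
$$W_{t,S}:=\rho\,\xi_tP_t\,\mathbb E_{\nu_t}[xX_S^T],\qquad\Gamma_{t,S}:=P_t+W_{t,S}W_{t,S}^T+\rho^2I.$$
4. With fresh exploratory pulls and Lemma C.1, estimate all $\|\Gamma_{t,S}^{-1/2}(\vartheta-z_{t+1})\|$ within $1$, with failure probability $\delta$. Let $\Gamma_{t+1}$ be the matrix $\Gamma_{t,S}$ with the least estimate.

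Step 4 involves at most $(d_1+1)^s$ maps, each $(1/\rho)$-Lipschitz. It uses $\tilde O(s\sqrt{d_2}/(C\rho^2))$ pulls. Since $\xi_t\le4sd_2/\beta^2$, the total numbers of pulls are as stated.

**The ellipsoids contain the parameter.** We have $\mathbb E\hat b_t=\Sigma_t\vartheta+\mathbb E_{\nu_t}[xX_{S^*}^T]\theta'$, conditionally on the past. Hence
$$\vartheta-z_{t+1}=P_t\Gamma_t^{-1}(\vartheta-z_t)-\xi_tP_t(\hat b_t-\mathbb E\hat b_t)-W_{t,S^*}\theta'/\rho.$$
The noise satisfies
$$\mathbb E\big\|\xi_tP_t^{1/2}(\hat b_t-\mathbb E\hat b_t)\big\|^2\le2\xi_t^2\operatorname{tr}(P_t\Sigma_t)/m_t\le2\xi_td/m_t\le\delta.$$
So this norm is at most $1$, except with probability $\delta$. Since $P_t\preceq\Gamma_t$, and $\Gamma_{t,S^*}$ dominates both $P_t$ and $W_{t,S^*}W_{t,S^*}^T$,
$$\|\Gamma_{t,S^*}^{-1/2}(\vartheta-z_{t+1})\|\le\|\Gamma_t^{-1/2}(\vartheta-z_t)\|+2.$$
The selection in step 4 adds at most $2$ more. Initially $\|\vartheta\|\le1$. With overall probability at least $3/4$, therefore,
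$$\|\Gamma_{T+1}^{-1/2}(\vartheta-z_{T+1})\|\le4T+5\le9T.\tag{10}$$

**The ellipsoids are narrow on $\mathcal X$.** This part holds whichever sets $S$ are selected. Put $\kappa_t:=\max_{X\in\mathcal X}x^TP_tx$. First-order optimality of $\nu_t$ gives
$$\kappa_t\le\operatorname{tr}(P_t\Sigma_t)=\frac1{\xi_t}\sum_i\frac{a_i}{1+a_i},$$
where the $a_i$ are the eigenvalues of $\xi_t\Sigma_t^{1/2}\Gamma_t\Sigma_t^{1/2}$. In particular, $\kappa_0\le d/\xi_0\le\beta^2$.

Suppose that $\Gamma_t\preceq\Gamma'+\Gamma''$, with both matrices positive semidefinite. Bound the largest $\operatorname{rank}\Gamma''$ summands by $1$, and bound the others by Weyl's inequality. This gives
$$\kappa_t\le\max_{X\in\mathcal X}x^T\Gamma'x+\operatorname{rank}(\Gamma'')/\xi_t.\tag{11}$$

The joint second-moment matrix of $(x,X_S)$ is positive semidefinite. Add $\Gamma_t^{-1}/\xi_t$ to its first block and take the Schur complement to obtain
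$$\xi_t\,\mathbb E_{\nu_t}[X_Sx^T]\,P_t\,\mathbb E_{\nu_t}[xX_S^T]\preceq\mathbb E_{\nu_t}[X_SX_S^T].$$
Consequently,
$$\operatorname{tr}\big(P_t^{-1/2}W_{t,S}W_{t,S}^TP_t^{-1/2}\big)\le\xi_t\rho^2s=\xi_t\beta^2.\tag{12}$$
At most $T\xi_t\beta^2$ eigenvalues of this matrix exceed $1/T$. Thus
$$\Gamma_{t+1}\preceq(1+1/T)P_t+\rho^2I+\Gamma''$$
for some $\Gamma''\succeq0$ of rank at most $T\xi_t\beta^2$. For $t<T$, use (11) and $\xi_{t+1}=\xi_t/2$:
$$\kappa_{t+1}\le(1+1/T)\kappa_t+(1+2T)\beta^2.$$
It follows that $\kappa_T\le e(1+T+2T^2)\beta^2\le11T^2\beta^2$.

At the last step $\xi_T\beta^2=1$, so (12) gives $W_{T,S}W_{T,S}^T\preceq P_T$. Hence $x^T\Gamma_{T+1}x\le2\kappa_T+\beta^2\le25T^2\beta^2$ on $\mathcal X$. Together with (10), the estimate $\langle x,z_{T+1}\rangle$ of $\langle X,\theta\rangle$ has error at most $45T^2\beta+\beta\le\varepsilon$. $\square$

### C.3 The policy

Put
$$\varepsilon_*:=\max\Big\{\frac{sd_2}{\sqrt n},\ \Big(\frac{s^2\sqrt{d_2}}{Cn}\Big)^{1/3}\Big\}.$$
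Start with $\mathcal X=\mathcal A$. For $l=1,2,\dots$ with $2^{-l}\ge\varepsilon_*$, run Lemma C.2 with accuracy $2^{-l}$. Then remove the actions whose estimate is more than $2\cdot2^{-l}$ below the largest one. After the last phase, play any remaining action. Stop whenever the horizon is reached.

There are at most $\log_2n$ phases, so estimation failures contribute $O(1)$ to the expected regret. When none occurs, an optimal action is never removed, and the actions that survive phase $l$ have gaps at most $4\cdot2^{-l}$. Every gap is at most $2$. Summing over the phases bounds the regret by
$$\tilde O\Big(\frac{s^2\sqrt{d_2}}{C\varepsilon_*^2}+\frac{s^2d_2^2}{\varepsilon_*}\Big)+8n\varepsilon_*=\tilde O(n\varepsilon_*),$$
which is the bound of Theorem 4.2. $\square$
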